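\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[ruled,lined]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{remark}
\newtheorem{setup}{Problem Setting}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\kl}[2]{\mathrm{KL}(#1,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}

\title{The Complexity of Free-Support Doubly Entropic Wasserstein Barycenters
via Gaussian Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

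\begin{document}
\maketitle

\begin{abstract}
We study the cost of computing the doubly entropic Wasserstein barycenter of
point clouds in high dimension, when its support is not fixed in advance. For
$m$ points in a ball of radius $R$, inner regularization $\lambda$ and outer
regularization $\tau$, the known guarantee is exponential in $R^2/\tau$. We give
an algorithm whose running time is $\exp(R\sqrt{2\log (m)/\tau})$ up to
polynomial factors. Once $\tau$ falls below $2\lambda^2\log (m)/R^2$, the
exponent levels off at $R^2/\lambda$ times a logarithm. The same bounds hold on
every convex domain, up to a constant factor in the exponent. Under the Gap
Exponential Time Hypothesis, the first exponent is optimal up to a constant
factor and the second up to the logarithm. In particular, both the classical
and the debiased entropic barycenter have worst-case complexity
$\exp(\Theta(R\sqrt{\log (m)/\lambda}))$. The main ingredient is a sampling
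inequality: gradient descent from a log-concave initialization dominates the
Gibbs measure pointwise, with a constant that does not depend on the dimension.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A Wasserstein barycenter \cite{agueh} averages probability measures by moving
mass instead of mixing it. It is a standard tool in statistics, imaging and
machine learning \cite{peyre}. When the inputs are point clouds, the main
computational difficulty is that the support of the barycenter is unknown. It
can be found in polynomial time in fixed dimension \cite{altschuler21}, but the
general problem is NP-hard \cite{altschuler22}.

In practice one computes a regularized barycenter \cite{cuturi,benamou}. Most
versions in use belong to a two-parameter family, which appears in \cite{ballu}
and was studied systematically by Chizat \cite{chizat}. For the cost
$c(x,y)=\frac12|x-y|^2$, let
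\[
  T_\lambda(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi
  +\lambda\,\kl{\pi}{\mu\otimes\nu},
\]
where $\Pi(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$. The
free-support $(\lambda,\tau)$-barycenter $\mu_{\lambda,\tau}$ of
$\nu^1,\dots,\nu^k$ with weights $w_1,\dots,w_k$ minimizes
\begin{equation}
  \label{eq:primal}
  F(\mu)=\sum_{j=1}^k w_jT_\lambda(\mu,\nu^j)+\tau\int\mu\log\mu
\end{equation}
over probability densities with finite second moment on a convex domain
$\X\subseteq\R^d$. The choice $\tau=\lambda$ gives the classical entropic
barycenter. The choice $\tau=\lambda/2$ gives a debiased barycenter, whose
first-order bias vanishes for smooth problems \cite{chizat}.

Chizat and Va\v{s}kevi\v{c}ius \cite{cv} showed that damped Sinkhorn iterations
converge for all $\lambda,\tau>0$; see \cite{pan} for a recent second-order
method on a fixed support. They also observed that each iteration only needs
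samples from a Gibbs measure $e^{-V/\tau}$, and they drew these samples by
Langevin Monte Carlo. For data in a ball of radius $R$, their running time is
polynomial in $\exp(R^2/\tau)$, in $(Rd^{-1/4})^d$ and in the remaining
parameters \cite[Theorem 3]{cv}. They suspected that the second factor is
unnecessary, and rejection sampling from the uniform measure indeed removes it.

The first factor is a more serious obstacle, and we know of no published
guarantee that improves on it. Already for the single input
$\frac12(\delta_{-R}+\delta_R)$ on the line, $V$ has two wells separated by a
barrier of height at least $R^2/2-\lambda\log2$, which Langevin dynamics must
cross. NP-hardness shows that some dependence on the regularization must be
superpolynomial, but it does not say whether this barrier reflects the true cost
of the problem.

We show that it does not, and we identify the true cost. Let $m$ be the total
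number of input points, and define
\begin{equation}
  \label{eq:exponents}
  \kappa=\frac{R^2}{\lambda},\qquad
  W=R\sqrt{2\log m},\qquad
  \Gamma=\min\Big(\frac{W}{\sqrt\tau},\,\kappa\Big),\qquad
  \Lambda=\Gamma\Big(1+\log_+\frac{W}{\kappa\sqrt\tau}\Big),
\end{equation}
where $\log_+=\max(\log,0)$. The barycenter can be computed in time
$e^{O(\Lambda)}$ times a polynomial. Under a standard complexity hypothesis, it
cannot be computed in time $e^{o(\Gamma)}$ times a polynomial. There are thus
two regimes:
\[
\begin{array}{c|c|c}
  \text{regime} & \text{upper bound on the exponent} & \text{lower bound}\\
  \hline
  \rule{0pt}{3ex}\tau\ge 2\lambda^2\log (m)/R^2
    & O\big(R\sqrt{\log (m)/\tau}\big)
    & \Omega\big(R\sqrt{\log (m)/\tau}\big)\\[1ex]
  \tau< 2\lambda^2\log (m)/R^2
    & O\big(\frac{R^2}{\lambda}\big(1+\log\frac{2\lambda^2\log m}{R^2\tau}\big)\big)
    & \Omega\big(R^2/\lambda\big)
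\end{array}
\]
For small $\lambda$, the first regime contains every fixed ratio $\tau/\lambda$.
Informally, the cost is governed by the number of wells of $V$, and not by the
height of the barriers between them.

Our algorithms are samplers for a class of non-log-concave measures. For general
smooth potentials, the cost of sampling is exponential in the dimension
\cite{holzmuller,hezhang}; see \cite{vacher} for polynomial bounds in fixed
dimension. Two earlier lines of work are closest to ours. Eldan \cite{eldan}
proved that a tilt of the Gaussian measure whose gradients form a set of small
Gaussian width is close to a mixture of Gaussians. That result is structural,
and our bound $e^{W/\sqrt\tau}$ is an algorithmic counterpart for convex tilts,
with arbitrarily small error in total variation. Koehler, Lee and Risteski
\cite{koehler} sample Ising models in time exponential in the number of large
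eigenvalues of the interaction matrix, using a grid on the corresponding
eigenspace. Our $\kappa$ plays the role of that number, but here the non-convex
directions change from point to point.

\subsection{Contributions}

Section~\ref{sec:background} recalls the dual problem and reduces it to
sampling. Sections~\ref{sec:whole-space} and~\ref{sec:convex-domain} give the
algorithms, and Section~\ref{sec:lower-bound} gives the lower bound. Our
contributions are the following.
\begin{enumerate}
  \item Proposition~\ref{prop:domination} shows that gradient descent, started
  from an explicit log-concave distribution and stopped early, has a law that
  dominates the Gibbs measure pointwise. It applies to any potential
  $\frac12|x|^2-G(x)$ with $G$ convex, and it involves neither the dimension
  nor a mixing time.

  \item Theorem~\ref{thm:whole-space} computes the $(\lambda,\tau)$-barycenter
  on $\R^d$ in time $e^{\Lambda}$ times a polynomial.

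  \item Theorem~\ref{thm:convex-domain} computes it in time $e^{O(\Lambda)}$
  times a polynomial on any convex body, which is the setting of \cite{cv}.
  This requires a different, multiscale algorithm.

  \item Theorem~\ref{thm:lower-bound} proves the conditional lower bound
  $e^{\Omega(\Gamma)}$. A single construction covers both regimes, and it
  applies even to the task of producing one rough sample.
\end{enumerate}

\section{Background and Notation}
\label{sec:background}

We write $|\cdot|$ for the Euclidean norm, $\mathcal B_R$ for the centered ball
of radius $R$, and $\gamma_s$ for the density of $\mathcal N(0,sI_d)$. Measures
are identified with their densities. The total variation distance between $\mu$
and $\mu'$ is $\sup_A|\mu(A)-\mu'(A)|$. The cost used in \cite{cv} is twice
ours, which only rescales $\lambda$ and $\tau$.

\subsection{Doubly Entropic Barycenters of Point Clouds}
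\label{sec:dual}

\begin{setup}
  \label{setup}
  We are given $\lambda,\tau>0$, positive weights $w_1,\dots,w_k$ that sum to
  one, and the following data.
  \begin{enumerate}
    \item Probability measures $\nu^j=\sum_{l=1}^{m_j}\nu^j_l\delta_{y^j_l}$
    with $y^j_l\in\mathcal B_R$ and $\nu^j_l\ge\nu_{\min}>0$. We set
    $m=\sum_jm_j$ and assume $m\ge2$.
    \item A domain $\X$, which is either $\R^d$ or a convex body in
    $\mathcal B_R$. A convex body is described by a membership oracle and a ball
    of radius $r$ that it contains.
  \end{enumerate}
\end{setup}

We use the dual formulation of \cite{chizat,cv}. For
$\psi=(\psi^j_l)\in\R^m$, define
\[
  \phi^j_\psi(x)=-\lambda\log\sum_l\nu^j_l\,e^{(\psi^j_l-c(x,y^j_l))/\lambda},
  \qquad
  p^j_l(x)=\nu^j_l\,e^{(\phi^j_\psi(x)+\psi^j_l-c(x,y^j_l))/\lambda}.
\]
Each $p^j(x)$ is a probability vector, which depends on $\psi$. Set
$V_\psi=\sum_jw_j\phi^j_\psi$ and
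\[
  Z_\psi=\int_\X e^{-V_\psi/\tau},\qquad
  \mu_\psi=Z_\psi^{-1}e^{-V_\psi/\tau}\mathbf 1_\X,\qquad
  E(\psi)=\sum_{j,l}w_j\nu^j_l\psi^j_l-\tau\log Z_\psi .
\]
The dual objective $E$ is concave, and
$\partial E/\partial\psi^j_l=w_j(\nu^j_l-\int p^j_l\,d\mu_\psi)$.

The structure that we exploit is specific to the quadratic cost. Expanding the
square gives $V_\psi(x)=\frac12|x|^2-G_\psi(x)$, where
\[
  G_\psi(x)=\lambda\sum_jw_j\log\sum_l\nu^j_l
  \exp\Big(\frac{\psi^j_l-\frac12|y^j_l|^2+\ip{x}{y^j_l}}{\lambda}\Big).
\]
We have $\nabla G_\psi(x)=\sum_{j,l}w_jp^j_l(x)y^j_l$, and
$\lambda\nabla^2G_\psi(x)$ is the weighted average of the covariance matrices of
the atoms under the laws $p^j(x)$. Let
$K=\sum_jw_j\,\mathrm{conv}\{y^j_l\}_l\subseteq\mathcal B_R$ be the Minkowski
average of the convex hulls of the inputs. Then, for every $\psi$, the function
$G=G_\psi$ is smooth and convex, and
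\begin{equation}
  \label{eq:structure}
  \nabla G(\R^d)\subseteq K,\qquad
  \E_{\xi\sim\gamma_1}\sup_{g\in K}\ip{g}{\xi}\le W,\qquad
  \mathrm{tr}\,\nabla^2G\le\kappa .
\end{equation}
The middle inequality is the usual bound on a maximum of $m$ Gaussian variables.

The next lemma is known on compact domains \cite{chizat}, \cite[Lemma 1]{cv}.
Appendix~\ref{app:dual} gives a proof that also covers $\R^d$.

\begin{lemma}
  \label{lemma:duality}
  Let $B=3R\,(4R^2+8\tau\log(2^d/\nu_{\min}))^{1/2}$. The function $E$ has a
  maximizer $\psi^*\in[0,B]^m$. For any maximizer,
  $\mu_{\lambda,\tau}=\mu_{\psi^*}$ and $\min F=E(\psi^*)$. Moreover,
  $\tau\,\kl{\mu_{\lambda,\tau}}{\mu_\psi}\le E(\psi^*)-E(\psi)$ for all $\psi$.
\end{lemma}

Our upper bounds count operations on real numbers, as in \cite{cv}. Elementary
functions, Gaussian and uniform draws, and oracle calls have unit cost. The
symbol $\poly$ denotes a universal polynomial in
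\[
  d,\quad m,\quad R^2/\lambda,\quad R^2/\tau,\quad 1/\varepsilon,\quad
  \log(1/\delta),\quad\log(1/\nu_{\min}),
\]
and also in $\log(R/r)$ when $\X$ is a convex body.

\begin{definition}
  An algorithm \emph{computes the barycenter in time $\mathcal T$} if, given
  $\varepsilon,\delta\in(0,1)$, it does the following. In time $\mathcal T$ it
  returns $\psi$ such that $\kl{\mu_{\lambda,\tau}}{\mu_\psi}\le\varepsilon$
  with probability at least $1-\delta$. It then produces samples within total
  variation distance $\varepsilon$ of $\mu_\psi$, in time $\mathcal T$ per
  sample.
\end{definition}

The idea of reducing this task to sampling is taken from \cite{cv}. To cover
unbounded domains, Appendix~\ref{app:reduction} proves the reduction with
stochastic gradient ascent in place of damped Sinkhorn iterations.

\begin{lemma}
  \label{lemma:reduction}
  Let $\mathcal C\ge1$. Suppose that, for every $\psi$ and $\varepsilon$, one
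  can sample within total variation distance $\varepsilon$ of $\mu_\psi$ in time
  $\mathcal C\cdot\poly$. Then one can compute the barycenter in time
  $\mathcal C\cdot\poly$.
\end{lemma}

\subsection{Sampling Tools}
\label{sec:tools}

We use three standard tools. The first is log-concave sampling and integration
\cite{lovasz}. Consider a convex body given by a membership oracle and lying
between known balls of radii $r$ and $r'$. Let $U$ be a convex function on it,
given by an evaluation oracle, with $\sup U-\inf U\le M$. One can sample within
total variation distance $\varepsilon$ of the density proportional to $e^{-U}$
in time polynomial in $d$, $M$, $\log(r'/r)$ and $\log(1/\varepsilon)$. One can
also estimate $\int e^{-U}$ within a factor $e^{\pm\varepsilon}$, with
probability $1-\delta$, in time polynomial in $d$, $M$, $\log(r'/r)$,
$1/\varepsilon$ and $\log(1/\delta)$.

The second tool is importance resampling; see \cite{chatterjee} for related
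bounds.

\begin{lemma}
  \label{lemma:resampling}
  Let $\mu\ll Q$ be probability densities. Draw $X_1,\dots,X_n$ independently
  from $Q$, and return $X_i$ with probability proportional to
  $\mu(X_i)/Q(X_i)$. For every measurable set $S$, the total variation distance
  between $\mu$ and the law of the output is at most
  $(n^{-1}\int_S\mu^2/Q)^{1/2}+2\mu(S^c)$.
\end{lemma}

The third tool is an exponential moment bound. We call a random vector
\emph{$s$-regular} if it has mean zero and a density $e^{-U}$ such that
$U-|\cdot|^2/(2s)$ is convex with values in $(-\infty,\infty]$.

\begin{lemma}
  \label{lemma:wills}
  Let $\xi$ be $s$-regular, let $K'\subset\R^d$ be compact, and let
  $D:K'\to[0,\infty]$ be finite somewhere. For all $h\in\R^d$ and $t>0$,
  \[
    \E\exp\Big(\frac1s\sup_{g\in K'}\Big[t\ip{g-h}{\xi}-\frac{t^2}{2}|g-h|^2
    -D(g)\Big]\Big)
    \le\exp\Big(\frac1s\,\E\sup_{g\in K'}\big[t\ip{g}{\xi}-D(g)\big]\Big).
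  \]
  In particular, $\E e^{\ip{u}{\xi}}\le e^{s|u|^2/2}$ for all $u\in\R^d$.
\end{lemma}

For Gaussian $\xi$ and $D=0$, this is the inequality of McMullen \cite{mcmullen}
and Vitale \cite{vitale} for the Wills functional. Appendix~\ref{app:tools}
contains short proofs of both lemmas.

\section{Envelope Sampling on the Whole Space}
\label{sec:whole-space}

In this section and the next we fix $\psi$ and write $G$, $V$ and $\mu$ for
$G_\psi$, $V_\psi$ and $\mu_\psi$. For $h\in\R^d$, let $q_h$ be the law
$\mathcal N(h,\tau I_d)$ conditioned on $\X$:
\[
  q_h(x)=\exp\Big(\frac{\ip{h}{x}-\frac12|x|^2-A(h)}{\tau}\Big)\mathbf 1_\X(x),
  \qquad
  A(h)=\tau\log\int_\X e^{(\ip{h}{x}-|x|^2/2)/\tau}dx .
\]
Both algorithms start from the following elementary bound, in which the unknown
normalizing constant of $\mu$ does not appear. Related bounds for convex tilts
of the Gaussian measure are used in \cite{gozlan}.

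\begin{lemma}
  \label{lemma:envelope}
  For every $x\in\X$ we have $\mu(x)\le q_{\nabla G(x)}(x)$. When $\X=\R^d$,
  this reads $\mu(x)\le\gamma_\tau(\nabla V(x))$.
\end{lemma}

\begin{proof}
  Let $g=\nabla G(x)$. By convexity, $G(x')\ge G(x)+\ip{g}{x'-x}$ for all $x'$.
  Integrating gives
  $\int_\X e^{-V/\tau}\ge\exp((G(x)-\ip{g}{x}+A(g))/\tau)$. Divide
  $e^{-V(x)/\tau}$ by this lower bound.
\end{proof}

For the rest of the section let $\X=\R^d$. For $s>0$, define the \emph{Gaussian
envelope} of $K$ at temperature $s$ by
\[
  \rho_s(x)=\frac{1}{\mathcal W_s}\sup_{g\in K}\gamma_s(x-g)
  \ \propto\ e^{-\dist(x,K)^2/(2s)},
  \qquad
  \mathcal W_s=\int\sup_{g\in K}\gamma_s(x-g)\,dx .
\]
This density is log-concave because $K$ is convex. In universal coding it is
known as the normalized maximum likelihood distribution, and $\mathcal W_s$ is
the Wills functional of a dilate of $K$; see \cite{mourtada}. Since
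$\gamma_s(x-g)=\gamma_s(x)\exp((\ip gx-\frac12|g|^2)/s)$,
Lemma~\ref{lemma:wills} and \eqref{eq:structure} give
\begin{equation}
  \label{eq:wills}
  1\le\mathcal W_s\le e^{W/\sqrt s}.
\end{equation}

Lemma~\ref{lemma:envelope} already shows that
$\mu\le e^{W/\sqrt\tau}\rho_\tau$. For small $\tau$ it is cheaper to start at a
higher temperature $s$ and to cool the sample by gradient descent, as in
Algorithm~\ref{alg:whole-space}.

\begin{algorithm}
  \caption{Envelope Sampler on $\R^d$}
  \label{alg:whole-space}
  \KwIn{a dual variable $\psi$ and a number of proposals $n$.}
  \begin{enumerate}
    \item Set $s=\max(\tau,W^2/\kappa^2)$, $\ell=\frac12\log(s/\tau)$ and
    $T=\lceil\ell+\kappa\ell^2\rceil$. If $T>0$, set $\eta=1-e^{-\ell/T}$.
    \item Repeat $n$ times, independently:
    \begin{enumerate}
      \item draw $x_0\sim\rho_s$;
      \item set $x_{t+1}=x_t-\eta\nabla V(x_t)$ for $t=0,\dots,T-1$;
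      \item give $x_T$ the weight
      $\exp\big(\frac{\dist(x_0,K)^2}{2s}-\frac{V(x_T)}{\tau}\big)
      \prod_{t<T}\det(I_d-\eta\nabla^2V(x_t))$.
    \end{enumerate}
    \item Return one of the $n$ endpoints, with probability proportional to its
    weight.
  \end{enumerate}
\end{algorithm}

Evaluating $\dist(x,K)$ is a convex quadratic program in $m$ variables. In the
next theorem we count it as a polynomial-time subroutine.

\begin{theorem}
  \label{thm:whole-space}
  In Problem Setting~\ref{setup} with $\X=\R^d$, the barycenter can be computed
  in time $e^{\Lambda}\cdot\poly$, where $\Lambda$ is defined in
  \eqref{eq:exponents}. In particular, for every $\lambda>0$ the time is at most
  $\exp(R\sqrt{2\log (m)/\tau})\cdot\poly$.
\end{theorem}

The density of a descent trajectory has been tracked through Jacobians before,
for inference and for importance sampling \cite{duvenaud,rotskoff}. Log-concave
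proposals for non-log-concave targets are studied in \cite{chak}. Our
contribution is the following worst-case guarantee, which uses nothing about
barycenters beyond \eqref{eq:structure}.

\begin{proposition}
  \label{prop:domination}
  Let $K$ be compact and convex, and let $G$ be any convex $C^2$ function
  satisfying \eqref{eq:structure}. Let $V=\frac12|\cdot|^2-G$ and
  $\mu\propto e^{-V/\tau}$. Then the law $Q$ of $x_T$ in
  Algorithm~\ref{alg:whole-space} satisfies
  \[
    \mu(x)\le e^{\Lambda+1}Q(x)\qquad\text{for all }x\in\R^d,
  \]
  and the weight in step 2(c) is proportional to $\mu(x_T)/Q(x_T)$.
\end{proposition}

\begin{proof}
  Since $\nabla V(x)=x-\nabla G(x)$ and $\nabla G(x)\in K$, the bound
  \eqref{eq:wills} gives
  \begin{equation}
    \label{eq:start}
    \rho_s(x)\ge e^{-W/\sqrt s}\,\gamma_s(\nabla V(x)).
  \end{equation}
  We show that a gradient step preserves bounds of this form while lowering the
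  temperature.

  Suppose that $T>0$, and let
  $S(x)=x-\eta\nabla V(x)=(1-\eta)x+\eta\nabla G(x)$. This is the gradient of a
  strongly convex $C^2$ function, so it is a diffeomorphism of $\R^d$. The claim
  about the weights is then the change of variables formula. As $\nabla^2G$ is
  positive semidefinite with trace at most $\kappa$,
  \begin{equation}
    \label{eq:jacobian}
    \det\nabla S(x)
    =(1-\eta)^d\det\Big(I_d+\frac{\eta}{1-\eta}\nabla^2G(x)\Big)
    \le(1-\eta)^d\,e^{\kappa\eta/(1-\eta)}.
  \end{equation}
  Next,
  \[
    \nabla V(S(x))=(1-\eta)\nabla V(x)+\big[\nabla G(x)-\nabla G(S(x))\big].
  \]
  By monotonicity of $\nabla G$, the bracket has a nonnegative inner product
  with $x-S(x)=\eta\nabla V(x)$. Therefore
  \begin{equation}
    \label{eq:gradient}
    |\nabla V(S(x))|\ge(1-\eta)\,|\nabla V(x)|.
  \end{equation}
  Let $\rho$ be a density with $\rho\ge a\,\gamma_{\sigma}(\nabla V)$ for some
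  $a,\sigma>0$. We combine \eqref{eq:jacobian} and \eqref{eq:gradient} with the
  identity
  $(1-\eta)^{-d}\gamma_\sigma(u)=\gamma_{(1-\eta)^2\sigma}((1-\eta)u)$. The
  factors that depend on the dimension cancel, and the image of $\rho$ under $S$
  satisfies
  \[
    (S_\#\rho)(S(x))=\frac{\rho(x)}{\det\nabla S(x)}
    \ge a\,e^{-\kappa\eta/(1-\eta)}\,
    \gamma_{(1-\eta)^2\sigma}\big(\nabla V(S(x))\big).
  \]

  Apply this $T$ times, starting from \eqref{eq:start}. The final temperature is
  $(1-\eta)^{2T}s=\tau$. Since $\ell/T\le1$, the total loss in the exponent is
  \[
    T\kappa(e^{\ell/T}-1)\le\kappa\ell+\kappa\ell^2/T\le\kappa\ell+1 .
  \]
  Hence $Q\ge\exp(-W/\sqrt s-\kappa\ell-1)\,\gamma_\tau(\nabla V)$, and this also
  holds when $T=0$. The choice of $s$ gives $W/\sqrt s+\kappa\ell=\Lambda$.
  Lemma~\ref{lemma:envelope} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:whole-space}]
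  Proposition~\ref{prop:domination} gives $\int\mu^2/Q\le e^{\Lambda+1}$. By
  Lemma~\ref{lemma:resampling}, Algorithm~\ref{alg:whole-space} with
  $n=\lceil4e^{\Lambda+1}/\varepsilon^2\rceil$ has error at most
  $\varepsilon/2$. It therefore suffices to draw each $x_0$ with error
  $\varepsilon/(2n)$.

  For $|g|\le R$ we have $|x-g|^2\ge\frac12|x|^2-R^2$, so
  \begin{equation}
    \label{eq:moment}
    \int e^{|x|^2/(8s)}\sup_{|g|\le R}\gamma_s(x-g)\,dx\le2^de^{R^2/(2s)}
    \qquad\text{for all }s>0.
  \end{equation}
  As $\mathcal W_s\ge1$, the measure $\rho_s$ puts mass at most
  $\varepsilon/(4n)$ outside the ball of squared radius
  $4R^2+8s\log(2^{d+2}n/\varepsilon)$. On this ball, the convex function
  $\dist(\cdot,K)^2/(2s)$ has oscillation $\poly$, because $s\ge\tau$ and
  $\log n\le\poly$. Log-concave sampling with error $\varepsilon/(4n)$ thus
  takes time $\poly$. The other steps also take time $\poly$ per proposal, and
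  Lemma~\ref{lemma:reduction} gives the first claim. The second follows from
  $\Lambda\le W/\sqrt\tau$, which holds because $1+\log u\le u$.
\end{proof}

In the second regime, $e^\Lambda=(2e^2\lambda^2\log (m)/(R^2\tau))^{R^2/(2\lambda)}$.
The running time is then polynomial in $1/\tau$, with a degree that is linear in
$R^2/\lambda$ and independent of $d$.

\section{Envelope Sampling on a Convex Domain}
\label{sec:convex-domain}

In high dimension, a convex body $\X$ may carry an exponentially small fraction
of the unconstrained Gibbs measure. We therefore cannot condition the output of
Algorithm~\ref{alg:whole-space} on lying in $\X$. Lemma~\ref{lemma:envelope}
suggests using a mixture of the measures $q_h$ as a proposal. Its centers $h$
should come close to $\nabla G(x)$ for most $x\sim\mu$. We find such centers by a
random search that moves from coarse to fine scales.

Let $\bar x_h=\nabla A(h)$ be the mean of $q_h$. Let $G^*$ be the convex
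conjugate of $G$, which is infinite outside $K$, and define
\[
  D_v(g)=G(v)+G^*(g)-\ip{v}{g}\in[0,\infty].
\]

\begin{definition}[Anchor]
  A point $v\in\R^d$ is an \emph{anchor} for $h\in\R^d$ if
  \[
    |v+2\nabla G(v)-\bar x_h-2h|\le\sqrt\tau .
  \]
\end{definition}

Anchors exist because $v\mapsto v+2\nabla G(v)$ is a bijection of $\R^d$.
Algorithm~\ref{alg:search} uses the penalty $D_v$ to suppress the noise that it
adds in irrelevant directions.

\begin{algorithm}
  \caption{Multiscale Search for a Center}
  \label{alg:search}
  \KwIn{a dual variable $\psi$.}
  \begin{enumerate}
    \item Let $T$ be the least positive integer with $4^{T-1}\tau\ge R^2$.
    Set $s_t=4^{T-t}\tau$, $\alpha=2^{-11}$ and $h_0=0$.
    \item For $t=1,\dots,T$:
    \begin{enumerate}
      \item find an anchor $v_{t-1}$ for $h_{t-1}$, possibly using fresh
      randomness;
      \item draw $z_t\sim\mathcal N(h_{t-1},s_tI_d)$;
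      \item find $h_t$ within distance $\sqrt\tau$ of
      $\tilde h_t=\mathrm{argmin}_g\{\alpha D_{v_{t-1}}(g)+\frac12|g-z_t|^2\}$.
    \end{enumerate}
    \item Return $h_T$.
  \end{enumerate}
\end{algorithm}

\begin{theorem}
  \label{thm:convex-domain}
  There is a universal constant $C$ such that, for every domain $\X$ in Problem
  Setting~\ref{setup}, the barycenter can be computed in time
  $e^{C\Lambda}\cdot\poly$.
\end{theorem}

The constant $C$ and the degree of the polynomial are large, and we have not
optimized them. The proof rests on the following estimate, proved in
Appendix~\ref{app:local}. It says that wherever $\nabla G(x)$ is close to $h$,
the measure $q_h$ is a good proposal and $D_v(\nabla G(x))$ is typically small.

\begin{lemma}
  \label{lemma:local}
  If $v$ is an anchor for $h$, then
  \[
    \int_\X\frac{\mu(x)^2}{q_h(x)}
    \exp\Big(\frac{D_v(\nabla G(x))-28|\nabla G(x)-h|^2}{4\tau}\Big)dx
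    \le e^{1+25\Lambda}.
  \]
\end{lemma}

The next proposition is proved in Appendix~\ref{app:search}. Its proof compares
the search with a copy that is steered towards a target, a change of measure
familiar from stochastic localization arguments such as \cite{eldan}.

\begin{proposition}
  \label{prop:search}
  Let $\zeta\in(0,1)$ and $L=2^{14}(1+13\Lambda+\log(T/\zeta))$. For all $x$
  outside a set of $\mu$-measure at most $\zeta$, the output of
  Algorithm~\ref{alg:search} satisfies
  \[
    \Prob\big(|\nabla G(x)-h_T|^2\le L\tau\big)\ge\tfrac14e^{-L}.
  \]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:convex-domain}]
  Let $\zeta=\varepsilon/8$. Run Algorithm~\ref{alg:search} independently
  $N=\lceil4e^L\log(1/\zeta)\rceil$ times, and call the outputs $h^1,\dots,h^N$.
  Define
  \[
    Q=\frac1N\sum_{i=1}^Nq_{h^i},\qquad
    S_i=\{x\in\X:|\nabla G(x)-h^i|^2\le L\tau\},\qquad
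    S=\bigcup_iS_i .
  \]
  Proposition~\ref{prop:search} gives $\E\,\mu(S^c)\le2\zeta$. Since $D_v\ge0$,
  Lemma~\ref{lemma:local} gives
  \[
    \int_S\frac{\mu^2}{Q}\le N\sum_i\int_{S_i}\frac{\mu^2}{q_{h^i}}
    \le N^2e^{7L+1+25\Lambda}=:\mathcal C .
  \]
  By Lemma~\ref{lemma:resampling}, importance resampling from $Q$ with
  $n=\lceil\mathcal C/\zeta^2\rceil$ proposals has error at most $5\zeta$, on
  average over the centers. Both $N$ and $n$ are at most
  $e^{O(\Lambda)}\poly$. It remains to implement each step.

  \emph{Step 2(a).} The covariance of $q_h$ is at most $\tau I_d$, by
  Lemma~\ref{lemma:wills}. Hence the average $\hat x$ of
  $\lceil12dNT/\zeta\rceil$ samples from $q_h$ is within $\sqrt\tau/2$ of
  $\bar x_h$, except with probability $\zeta/(3NT)$. We run gradient descent on
  the strongly convex function $\frac12|v|^2+2G(v)-\ip{\hat x+2h}{v}$ until its
  gradient has norm at most $\sqrt\tau/2$. If $\hat x$ is accurate, the result
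  is an anchor. The analysis above applies to the variant that replaces an
  inaccurate $\hat x$ by $\bar x_h$. That variant differs from the actual
  algorithm with probability at most $\zeta/3$.

  \emph{Step 2(c).} The optimality conditions show that
  $\tilde h_t=\nabla G(v')$, where $v'$ minimizes
  $G(v')+\frac\alpha2|v'-v_{t-1}|^2-\ip{z_t}{v'}$. We again use gradient
  descent. The map $\nabla G$ is $\kappa$-Lipschitz and bounded by $R$. Both
  minimization problems therefore have condition number $O(1+\kappa)$, and their
  solutions lie within $O(R)$ of the known points $\hat x+2h$ and
  $v_{t-1}+z_t/\alpha$. So $\poly$ iterations suffice.

  \emph{Sampling and weights.} All centers have norm at most $R+\sqrt\tau$. If
  $\X$ is a convex body, the potential of each $q_h$ thus has oscillation
  $\poly$, and Section~\ref{sec:tools} applies. If $\X=\R^d$, then $q_h$ is
  Gaussian. We draw all samples from the measures $q_h$ with total error at most
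  $\zeta/3$. We estimate all the constants $e^{A(h^i)/\tau}$ within a factor
  $e^{\pm\zeta}$, with total failure probability $\zeta/3$. Each resampling
  probability is then at least $e^{-2\zeta}$ times its exact value, which costs
  at most $2\zeta$ in total variation.

  The total error is at most $8\zeta=\varepsilon$, and the time is
  $e^{O(\Lambda)}\poly$. Lemma~\ref{lemma:reduction} concludes the proof.
\end{proof}

\section{Lower Bounds}
\label{sec:lower-bound}

We now show that the exponent $\Gamma$ cannot be avoided. We assume the
randomized Gap Exponential Time Hypothesis of \cite{dinur,manurangsi}.

\begin{hypothesis}[Gap-ETH]
  \label{hyp}
  There are rational constants $\beta,\beta'\in(0,1)$ such that no randomized
  algorithm solves the following problem in time $O(2^{\beta'n_0})$ with success
  probability $2/3$. Given a 3-CNF formula with $n_0$ clauses, decide whether it
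  is satisfiable or whether every assignment violates at least $\beta n_0$
  clauses.
\end{hypothesis}

We may assume that each clause has three distinct variables, since padding with
new variables changes only the constants.

This section concerns Turing machines with rational inputs and outputs. We say
that a random output $\hat X$ is a \emph{rough sample} if it can be coupled with
$X\sim\mu_{\lambda,\tau}$ so that $|\hat X-X|\le\sqrt\tau$ with probability at
least $3/4$. A \emph{rough value} is a number that lies within $\tau$ of $\min F$
with probability at least $3/4$. By scaling, we take $R=1$.

\begin{theorem}
  \label{thm:lower-bound}
  Under Hypothesis~\ref{hyp}, there is a constant $c_*>0$ with the following
  property. Let $(m_n,\lambda_n,\tau_n)$ be any sequence of positive rational
  parameters, computable in time polynomial in $n$, such that for large $n$
  \[
    n^2\le m_n\le2^{o(n)}
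    \qquad\text{and}\qquad
    \min\Big(\sqrt{\frac{2\log m_n}{\tau_n}},\ \frac1{\lambda_n}\Big)\ge n .
  \]
  Consider the instances with $R=1$, $d\le n$, $m\le m_n$ and
  $(\lambda,\tau)=(\lambda_n,\tau_n)$. No randomized algorithm produces a rough
  sample for all of them in time $O(e^{c_*n})$, and the same is true for a rough
  value. This holds for $\X=\R^d$ and for $\X=\mathcal B_1$, even with uniform
  weights and uniform measures $\nu^j$.
\end{theorem}

The theorem applies separately to each sequence of parameters, throughout the
range $\log m\ll\Gamma\le\sqrt m$. For example, take
$\tau_n=\lfloor2\log m_n\rfloor/n^2$, with $\lambda_n=\tau_n$ or
$\lambda_n=2\tau_n$. For large $n$ these parameters give
$n\le\Gamma=\Lambda\le2n$. For the classical and the debiased barycenter, the
exponents in Theorems~\ref{thm:whole-space} and~\ref{thm:convex-domain} are
therefore optimal up to a constant factor.

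As in \cite{altschuler22}, the hard subproblem is to choose one point from each
cloud so that the average is long. We also use two classical devices: local
gadgets in the style of \cite{papadimitriou}, and the grouping of constraints
into blocks. The additional difficulty is that the barycenter must use every
point of every cloud, so a single good choice of points is not enough. We write
each variable as a product of two signs, stored in different clouds. This
creates a symmetry that spreads one good choice over all the points. The
construction is given in Appendix~\ref{app:hardness}.

\begin{proposition}
  \label{prop:hardness}
  Consider a formula with $n_0$ clauses. Let $N=6n_0$, let
  $b\in\{1,\dots,N\}$, and let $c_0=10^{-6}\beta$. In time polynomial in $N$ and
  $4^b$, one can construct uniform measures on rational points, with $R=1$,
  $d\le3N$ and $m\le2N4^b$, that have the following property. Take uniform
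  weights, $\X\in\{\R^d,\mathcal B_1\}$, and any rational
  \[
    0<\lambda\le c_0/N,\qquad 0<\tau\le c_0b/N^2 .
  \]
  Then a rough sample, or a rough value, suffices to decide the problem in
  Hypothesis~\ref{hyp} with probability $2/3$, in further time polynomial in the
  size of the instance.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower-bound}]
  Given a large formula, let $n=\lceil12N/c_0\rceil$ and
  $b=\lfloor\frac14\log_2m_n\rfloor$. Then $1\le b\le N$ and
  $2\log m_n\le12b$. The instance of Proposition~\ref{prop:hardness} has
  $d\le n$ and $m\le n\sqrt{m_n}\le m_n$. Moreover,
  \[
    \lambda_n\le\frac1n\le\frac{c_0}{N},\qquad
    \tau_n\le\frac{12b}{n^2}\le\frac{c_0b}{N^2}.
  \]
  An algorithm with running time $O(e^{c_*n})$ would thus decide the problem in
  time $e^{O(c_*n)+o(n)}$. Since $n=O(n_0)$, this contradicts
  Hypothesis~\ref{hyp} if $c_*$ is small enough in terms of $\beta$ and
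  $\beta'$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The cost of a free-support entropic barycenter is governed by two quantities:
the Gaussian width of the Minkowski average of the inputs, and the effective
dimension $R^2/\lambda$. Under Gap-ETH, our bounds determine the exponent of the
running time up to a constant factor when $\tau\ge2\lambda^2\log (m)/R^2$, a
regime that includes the classical and the debiased barycenter at small
regularization.

Below that threshold our upper and lower exponents differ by a logarithmic
factor, and we do not know which is correct. Our analysis is also limited to the
quadratic cost. It would be interesting to find the right analogue of the
Gaussian envelope for other costs.

\appendix

\section{Proof of Lemma~\ref{lemma:duality}}
\label{app:dual}

Let $\mu$ be a density on $\X$ with finite second moment. Let
$\pi\in\Pi(\mu,\nu^j)$, and write $\pi_x$ for its conditional law given $x$. By
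the definition of $p^j$,
\[
  \int c\,d\pi+\lambda\,\kl{\pi}{\mu\otimes\nu^j}
  =\sum_l\nu^j_l\psi^j_l+\int\phi^j_\psi\,d\mu
  +\lambda\int\kl{\pi_x}{p^j(x)}\,\mu(dx).
\]
We also have
$\int V_\psi\,d\mu+\tau\int\mu\log\mu=\tau\,\kl{\mu}{\mu_\psi}-\tau\log Z_\psi$.
Together these give
\begin{equation}
  \label{eq:weak-duality}
  F(\mu)\ge E(\psi)+\tau\,\kl{\mu}{\mu_\psi},
\end{equation}
with equality if $\int p^j_l\,d\mu=\nu^j_l$ for all $j$ and $l$.

The function $E$ is unchanged when a constant is added to a block $\psi^j$. For
every $l$ we have $\phi^j_\psi(x)\le c(x,y^j_l)-\psi^j_l-\lambda\log\nu^j_l$.
Restricting the integral $Z_\psi$ to a fixed ball in $\X$ therefore gives
\[
  E(\psi)\le C'-\sum_jw_j\Big(\max_l\psi^j_l-\sum_l\nu^j_l\psi^j_l\Big),
\]
with $C'$ independent of $\psi$. Hence $E$ has a maximizer $\psi^*$. Its gradient
vanishes there, so $F(\mu_{\psi^*})=E(\psi^*)$. By \eqref{eq:weak-duality},
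$\mu_{\psi^*}$ is the unique minimizer of $F$. Taking $\mu=\mu_{\psi^*}$ in
\eqref{eq:weak-duality} gives the bound on the relative entropy.

It remains to bound $\psi^*$. Fix $j$, drop it from the notation, and consider
two atoms $y_l$ and $y_{l'}$. At $\psi^*$, the density
$\mu'=p_{l'}\mu_{\psi^*}/\nu_{l'}$ has mass one and is at most
$\mu_{\psi^*}/\nu_{\min}$. Moreover,
\[
  1=\int\frac{p_l}{\nu_l}\,d\mu_{\psi^*}
  =\int\exp\Big(\frac{\psi^*_l-\psi^*_{l'}-c(x,y_l)+c(x,y_{l'})}{\lambda}\Big)
  \mu'(dx).
\]
Jensen's inequality gives
$\psi^*_l-\psi^*_{l'}\le\frac12R^2+2R\int|x|\,d\mu'$. We claim that
\[
  \int|x|^2d\mu'\le4R^2+8\tau\log(2^d/\nu_{\min}).
\]
This is clear if $\X\subseteq\mathcal B_R$. If $\X=\R^d$, then
Lemma~\ref{lemma:envelope} and \eqref{eq:moment} give
$\int e^{|x|^2/(8\tau)}d\mu'\le2^de^{R^2/(2\tau)}/\nu_{\min}$, and the claim
follows from Jensen's inequality. Thus $\psi^*_l-\psi^*_{l'}\le B$, and each
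block can be shifted into $[0,B]$.\hfill\qed

\section{Proof of Lemma~\ref{lemma:reduction}}
\label{app:reduction}

We follow the standard analysis of stochastic approximation \cite{nemirovski}.
Set
\[
  J=\Big\lceil48\Big(\frac{B}{\tau\varepsilon}\Big)^2\big(m+\log(1/\delta)\big)
  \Big\rceil,\qquad
  \eta=\frac B2\sqrt{\frac mJ},\qquad
  \varepsilon'=\min\Big(\frac12,\frac{\tau\varepsilon}{8B}\Big).
\]
Both $J$ and $1/\varepsilon'$ are at most $\poly$. Start from $\psi_0=0$. At step
$t$, draw $X_t$ within total variation distance $\varepsilon'$ of
$\mu_{\psi_t}$. Let $u_t\in\R^m$ have entries $w_j(\nu^j_l-p^j_l(X_t))$, and let
$\psi_{t+1}$ be the projection of $\psi_t+\eta u_t$ onto $[0,B]^m$. Return
$\bar\psi=J^{-1}\sum_{t<J}\psi_t$.

We have $|u_t|\le\|u_t\|_1\le2$. Expanding $|\psi_t+\eta u_t-\psi^*|^2$ and
telescoping gives
\[
  \sum_{t<J}\ip{u_t}{\psi^*-\psi_t}\le\frac{mB^2}{2\eta}+2\eta J=2B\sqrt{mJ}.
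\]
Each summand lies in $[-2B,2B]$. Its conditional mean given the past is within
$4B\varepsilon'$ of $\ip{\nabla E(\psi_t)}{\psi^*-\psi_t}$, which is at least
$E(\psi^*)-E(\psi_t)$. By concavity and the Azuma--Hoeffding inequality, with
probability at least $1-\delta$,
\[
  E(\psi^*)-E(\bar\psi)
  \le2B\sqrt{\frac mJ}+4B\sqrt{\frac{\log(1/\delta)}{2J}}+4B\varepsilon'
  \le\tau\varepsilon .
\]
Lemma~\ref{lemma:duality} gives
$\kl{\mu_{\lambda,\tau}}{\mu_{\bar\psi}}\le\varepsilon$. Further calls to the
sampler provide the samples from $\mu_{\bar\psi}$.\hfill\qed

\section{Proofs of Lemmas~\ref{lemma:resampling} and~\ref{lemma:wills}}
\label{app:tools}

\paragraph{Proof of Lemma~\ref{lemma:resampling}.}
Let $Y_i=\mu(X_i)/Q(X_i)$ and $\bar Y=n^{-1}\sum_iY_i$. For a measurable set
$S'$, let $\bar Y_{S'}=n^{-1}\sum_iY_i\mathbf 1_{S'}(X_i)$. Let $P$ be the
conditional probability, given the $X_i$, that the output lies in $S'$. Then
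$\bar Y_{S'}=P\bar Y$ and $\E\bar Y_{S'}=\mu(S')$. Hence
\[
  |\E P-\mu(S')|\le\E|1-\bar Y|
  \le\E|\bar Y_S-\mu(S)|+\E|\bar Y_{S^c}-\mu(S^c)| .
\]
The first term is at most the standard deviation of $\bar Y_S$, and so at most
$(n^{-1}\int_S\mu^2/Q)^{1/2}$. The second is at most $2\mu(S^c)$.\hfill\qed

\paragraph{Proof of Lemma~\ref{lemma:wills}.}
We use the infimum-convolution inequality for strongly log-concave measures,
which is the dual form of Talagrand's transport inequality \cite{bobkov}. It
states that for $s$-regular $\xi$ and Lipschitz $f$,
\[
  \E\exp\Big(\frac1s\inf_{\xi'}\Big[f(\xi')+\frac12|\xi-\xi'|^2\Big]\Big)
  \le\exp\Big(\frac1s\,\E f(\xi)\Big).
\]
Take $f(\xi')=\sup_{g\in K'}[t\ip{g-h}{\xi'}-D(g)]$. For all $g$ and $\xi'$,
\[
  t\ip{g-h}{\xi-\xi'}-\frac{t^2}2|g-h|^2\le\frac12|\xi-\xi'|^2 .
\]
So the supremum on the left-hand side of the lemma is at most the infimum above.
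Since $\E\ip{h}{\xi}=0$, the first claim follows. For the second, take
$K'=\{su\}$, $h=0$, $t=1$ and $D=0$.\hfill\qed

\section{Proof of Lemma~\ref{lemma:local}}
\label{app:local}

Define $\omega(s)=\min(\kappa s/2,\,W\sqrt s)$, and note that
$\omega(\tau)\le\Lambda\tau$. We first show that for $s$-regular $\xi$, all
$v\in\R^d$ and all $\theta\in(0,1]$,
\begin{equation}
  \label{eq:modulus}
  \E\sup_g\big[\ip{g}{\xi}-\theta D_v(g)\big]\le\omega(s)/\theta .
\end{equation}
Since $G^{**}=G$, the supremum equals
\[
  \theta\big[G(v+\xi/\theta)-G(v)\big]
  =\theta\lambda\sum_jw_j\log\sum_lp^j_l(v)\,
  e^{\ip{\xi}{y^j_l}/(\theta\lambda)} .
\]
By Jensen's inequality and the sub-Gaussian bound in Lemma~\ref{lemma:wills},
its mean is at most $sR^2/(2\theta\lambda)$. The same expression is also at most
$\max_{j,l}\ip{\xi}{y^j_l}$, whose mean is at most $W\sqrt s$. This proves
\eqref{eq:modulus}.

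Now let $x\sim q_h$. The vector $\xi=x-\bar x_h$ is $\tau$-regular. Write
\[
  g=\nabla G(x),\qquad a=|g-h|^2,\qquad b=D_v(g),\qquad\chi=\ip{g-h}{\xi}.
\]
The function $A$ is convex, so $A(g)\ge A(h)+\ip{\bar x_h}{g-h}$. With
Lemma~\ref{lemma:envelope}, this gives
\begin{equation}
  \label{eq:ratio}
  \mu(x)\le q_g(x)\le q_h(x)\,e^{\chi/\tau}.
\end{equation}

Let $u=h-\nabla G(v)$, which does not depend on $x$, and let
$Y=\ip{u}{\xi}-\frac12|u|^2$. Lemma~\ref{lemma:wills} gives
$\E e^{Y/\tau}\le1$. As $v$ is an anchor, $x-v=\xi-2u+e$ for a vector $e$ with
$|e|\le\sqrt\tau$. By convexity of $G$,
\begin{align*}
  b&=G(v)-G(x)+\ip{g}{x-v}\le\ip{x-v}{g-\nabla G(v)}
  =\ip{\xi-2u+e}{(g-h)+u}\\
  &=\chi+\ip{u}{\xi}-2|u|^2-2\ip{u}{g-h}+\ip{e}{g-h}+\ip{e}{u}
  \le\chi+Y+\tfrac32a+\tau .
\end{align*}
The last step applies Young's inequality to the final three inner products.

Write $b/4=b/2-b/4$ and use this bound on the term $b/2$. We obtain
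\[
  2\chi+\frac b4-7a
  \le\frac12\Big(5\chi-\frac{25}2a-\frac b2\Big)+\frac Y2+\frac\tau2 .
\]
By \eqref{eq:ratio} and the Cauchy--Schwarz inequality, the integral in the
lemma is at most
\[
  \E\exp\Big(\frac{2\chi+b/4-7a}{\tau}\Big)
  \le e^{1/2}\Big(\E\exp\Big(\frac{5\chi-\frac{25}2a-\frac12b}{\tau}\Big)
  \Big)^{1/2}.
\]
Apply Lemma~\ref{lemma:wills} with $K'=K$, $t=5$ and $D=D_v/2$, and then
\eqref{eq:modulus} with $\theta=1/10$. The last expectation is at most
$e^{50\omega(\tau)/\tau}\le e^{50\Lambda}$, which proves the lemma.\hfill\qed

\section{Proof of Proposition~\ref{prop:search}}
\label{app:search}

Let $H=1+13\Lambda+\log(T/\zeta)$, so that $L=2^{14}H$. We write $\Prob$ and
$\E$ for the law of the whole trajectory of Algorithm~\ref{alg:search} and the
corresponding expectation.

\paragraph{The exceptional set.}
If $v$ is an anchor for $h$, then Lemma~\ref{lemma:local} and the
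Cauchy--Schwarz inequality give
\[
  \int\exp\Big(\frac{D_v(\nabla G(x))-28|\nabla G(x)-h|^2}{8\tau}\Big)\mu(dx)
  \le e^{1+13\Lambda}.
\]
Apply this to $(h_t,v_t)$, and use Fubini's theorem, Markov's inequality and a
union bound over $t$. For all $x$ outside a set of $\mu$-measure at most
$\zeta$, the vector $g=\nabla G(x)$ satisfies
\begin{equation}
  \label{eq:good}
  \E\exp\Big(\frac{D_{v_t}(g)-28|g-h_t|^2}{8\tau}\Big)\le e^H,
  \qquad t=0,\dots,T-1 .
\end{equation}
We fix such a $g$ for the rest of the proof.

\paragraph{The steered search.}
Let $\Prob'$ be the law of the trajectory when step 2(b) is replaced by
$z_t\sim\mathcal N(g,s_tI_d)$ and the other steps are unchanged. Set
\[
  a_t=\E'|g-h_t|^2,\qquad b_t=\E'D_{v_t}(g),\qquad
  \mathcal K=\kl{\Prob'}{\Prob}=\sum_{t=1}^T\frac{a_{t-1}}{2s_t}.
\]
The last equality is the chain rule for relative entropy. The $a_t$ are finite
because $|h_t|\le R+\sqrt\tau$. The Donsker--Varadhan inequality and
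\eqref{eq:good} give
\begin{equation}
  \label{eq:b}
  b_t\le28a_t+8\tau(\mathcal K+H),\qquad t=0,\dots,T-1 .
\end{equation}

Write $z_t=g+\xi_t$. Under $\Prob'$, the vector $\xi_t$ has density
$\gamma_{s_t}$ and is independent of $v_{t-1}$. Comparing the objective of step
2(c) at $\tilde h_t$ and at $g$ gives
\[
  \tfrac12|\tilde h_t-g|^2\le\alpha D_{v_{t-1}}(g)
  +\big[\ip{\tilde h_t}{\xi_t}-\alpha D_{v_{t-1}}(\tilde h_t)\big]
  -\ip{g}{\xi_t}.
\]
By \eqref{eq:modulus}, the mean of the right-hand side is at most
$\alpha b_{t-1}+\omega(s_t)/\alpha$. We also have
$|h_t-g|^2\le2|\tilde h_t-g|^2+2\tau$. With \eqref{eq:b}, this yields
\begin{equation}
  \label{eq:recursion}
  a_t\le112\alpha\,a_{t-1}+32\alpha\tau(\mathcal K+H)
  +\frac{4\omega(s_t)}{\alpha}+2\tau,\qquad t=1,\dots,T .
\end{equation}

\paragraph{Summing over scales.}
Let $u=W/(\kappa\sqrt\tau)$. We claim that
\[
  \sum_{t=1}^T\frac{\omega(s_t)}{s_t}
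  \le\kappa\sum_{i\ge0}\min\big(\tfrac12,\,2^{-i}u\big)\le2\Lambda .
\]
If $u\le1$, the series is at most $2u$, and $\Lambda=\kappa u$. If $u>1$, at most
$2+\log_2u$ indices satisfy $2^{-i}u>1/2$, and the other terms sum to at most
$1$. The series is then at most $2+\frac12\log_2u\le2(1+\log u)$, and
$\Lambda=\kappa(1+\log u)$. This proves the claim.

Put $s_{T+1}=\tau/4$ and $\Sigma=\sum_{t=0}^Ta_t/s_{t+1}$. We have
$\mathcal K\le\Sigma/2$, $a_0\le R^2\le s_1$ and $\sum_{t=1}^T\tau/s_t\le4/3$.
Divide \eqref{eq:recursion} by $s_{t+1}=s_t/4$ and sum over $t$. With
$\alpha=2^{-11}$, this gives
\[
  \Sigma\le1+\frac\Sigma4+\frac{\Sigma/2+H}{12}+2^{16}\Lambda+11 .
\]
Hence $\Sigma\le24+H/6+2^{17}\Lambda\le L$. In particular,
$\mathcal K\le L/2$ and $a_T\le L\tau/4$.

Let $\mathcal E$ be the event $|g-h_T|^2\le L\tau$. Markov's inequality gives
$\Prob'(\mathcal E)\ge1/2$. By the data processing inequality,
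\[
  \frac L2\ge\mathcal K\ge\Prob'(\mathcal E)\log\frac1{\Prob(\mathcal E)}-\log2 .
\]
Therefore $\Prob(\mathcal E)\ge\frac14e^{-L}$.\hfill\qed

\section{Proof of Proposition~\ref{prop:hardness}}
\label{app:hardness}

\paragraph{From clauses to equations.}
Let variables take values in $\{\pm1\}$, with negation acting as a change of
sign. Add a global variable $u_0$, whose value stands for ``false''. For a
clause with literals $\ell_1,\ell_2,\ell_3$, add a new variable $z$ and form the
triples $(\ell_1,\ell_2,z)$ and $(-z,\ell_3,u_0)$. For each triple, write three
equations, requiring each pair of its entries to differ.

A nonconstant triple satisfies two of its equations, and a constant triple
satisfies none. Some value of $z$ makes both triples nonconstant if and only if
some $\ell_i$ differs from $u_0$, that is, if and only if the clause is
satisfied. We obtain $N=6n_0$ equations in at most $N$ variables. Each equation
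$e$ has the form $u_iu_{i'}=\sigma_e$, with $i\ne i'$ and $\sigma_e\in\{\pm1\}$.
Let $\mathrm{opt}$ be the largest number of equations that can be satisfied at
once. In the two cases of Hypothesis~\ref{hyp} we have, respectively,
\[
  \mathrm{opt}=4n_0\qquad\text{and}\qquad\mathrm{opt}\le4n_0-2\beta n_0 .
\]

\paragraph{The point clouds.}
Let $d_i\ge1$ be the number of equations that contain variable $i$. Choose
$\theta_i\in2^{\mathbb Z}$ with $2\le\theta_i^2d_i\le8$. We work in a space with
orthonormal basis vectors $\mathbf e_{1,i}$ and $\mathbf e_{2,i}$ for each
variable and $\mathbf f_e$ for each equation. Its dimension is $d\le3N$.

Split the equations into $\lceil N/b\rceil$ blocks of size at most $b$. For a
layer $a\in\{1,2\}$, a block $I$, and an assignment $u$ of the variables that
occur in $I$, define
\[
  y^{a,I}(u)=\sum_{e\in I}\big(\theta_iu_i\,\mathbf e_{a,i}
  +\theta_{i'}u_{i'}\,\mathbf e_{a,i'}
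  +(\sigma_e)^a\,u_iu_{i'}\,\mathbf f_e\big),
\]
where $i$ and $i'$ are the variables of $e$. If variable $i$ occurs in $d_{i,I}$
equations of $I$, then
\[
  |y^{a,I}(u)|^2=\sum_i\theta_i^2d_{i,I}^2+|I|\le8\sum_id_{i,I}+b\le17b .
\]
This norm does not depend on $u$.

Choose $\varrho\in2^{\mathbb Z}$ with $1/(400b)\le\varrho^2\le1/(100b)$. Let
$\nu^{a,I}$ be uniform on the points $\varrho\,y^{a,I}(u)$. These points are
distinct and lie in $\mathcal B_{1/2}$. There are
$k=2\lceil N/b\rceil\le\min(2N,4N/b)$ measures, each with at most $4^b$ atoms.
There are at most $16^N$ ways to choose one atom from each measure, and $K$ is
the convex hull of the corresponding averages.

\paragraph{The longest average.}
Let $M=\frac12\max_{g\in K}|g|^2$ and $A_0=2\sum_i\theta_i^2d_i^2$. We claim that
\begin{equation}
  \label{eq:longest}
  M=\frac{\varrho^2}{2k^2}\,(A_0+4\,\mathrm{opt}).
\end{equation}
Choose assignments $u^{a,I}$ and let $Y=\sum_{a,I}y^{a,I}(u^{a,I})$. In layer
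$a$, each of the $d_i$ equations that contain variable $i$ receives a value for
it from its block. Let $\bar u^a_i$ be a majority value, and let
$t_{a,i}\le d_i/2$ be the number of equations that receive the other value. Then
\[
  \ip{Y}{\mathbf e_{a,i}}^2
  =\theta_i^2d_i^2-4\theta_i^2t_{a,i}(d_i-t_{a,i})
  \le\theta_i^2d_i^2-4t_{a,i}.
\]
For $e\in I$, the quantity $\ip{Y}{\mathbf f_e}^2$ equals $4$ if the entrywise
product $u^{1,I}u^{2,I}$ satisfies $e$, and $0$ otherwise. The assignment
$\bar u^1\bar u^2$ satisfies at most $\mathrm{opt}$ equations, and at most
$\sum_{a,i}t_{a,i}$ equations receive a minority value. Hence
$|Y|^2\le A_0+4\,\mathrm{opt}$. Equality holds if the first layer uses an
optimal assignment and the second uses the constant $1$. This proves
\eqref{eq:longest}.

Let $M_1$ be the value of \eqref{eq:longest} for $\mathrm{opt}=4n_0$, which we
can compute. If the formula is satisfiable then $M=M_1$. Otherwise
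$M\le M_1-\Delta$, where
\[
  \Delta=\frac{4\beta n_0\varrho^2}{k^2}\ge\frac{\beta b}{9600N}.
\]
The assumptions on $\lambda$ and $\tau$ therefore imply
\begin{equation}
  \label{eq:small}
  2\lambda b\le\Delta/16,\qquad5N\tau\le\Delta/16,\qquad\tau d\le1/8 .
\end{equation}

\paragraph{The barycenter.}
For a sign vector $s$ indexed by the variables, consider the isometry that maps
$\mathbf e_{a,i}$ to $s_i\mathbf e_{a,i}$ and $\mathbf f_e$ to
$s_is_{i'}\mathbf f_e$. It sends $y^{a,I}(u)$ to $y^{a,I}(su)$. These isometries
preserve $\X$ and act transitively on the atoms of each measure.

Take $\psi^j_l=\frac12|y^j_l|^2$, which is constant on each measure. Then
$\mu_\psi$ is invariant under the isometries, so $\int p^j_l\,d\mu_\psi$ does not
depend on $l$. Thus $\nabla E(\psi)=0$. By Lemma~\ref{lemma:duality},
\begin{equation}
  \label{eq:value}
  \mu_{\lambda,\tau}=\mu_\psi,\qquad
  \min F=\frac1{2k}\sum_j|y^j_1|^2-\tau\log Z_\psi .
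\end{equation}

Define the efficiently computable function
\[
  \Phi(x)=\frac1k\sum_j\max_l\ip{y^j_l}{x}-\frac12|x|^2
  =\max_{g\in K}\Big[\frac12|g|^2-\frac12|x-g|^2\Big]\le M .
\]
Since $\log m_j\le2b$, we have $\Phi-2\lambda b\le-V_\psi\le\Phi$. The last
maximum is attained at one of the at most $16^N$ averages of atoms. Bounding it
by a sum gives
\begin{equation}
  \label{eq:upper}
  \int_{\R^d}e^{\Phi/t}\le16^Ne^{M/t}(2\pi t)^{d/2}\qquad\text{for all }t>0 .
\end{equation}
Let $g\in K$ satisfy $\frac12|g|^2=M$. As $|g|\le1/2$ and $\tau d\le1/8$, Markov's
inequality shows that $\mathcal N(g,\tau I_d)$ puts mass at least $1/2$ on
$\mathcal B_1$. Hence
\begin{equation}
  \label{eq:lower}
  Z_\psi\ge\tfrac12e^{(M-2\lambda b)/\tau}(2\pi\tau)^{d/2}.
\end{equation}

\paragraph{Deciding from a rough value.}
By \eqref{eq:upper} and \eqref{eq:lower},
\[
  M-2\lambda b-\tau\le\tau\log Z_\psi-\frac{\tau d}2\log(2\pi\tau)\le M+3N\tau .
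\]
In view of \eqref{eq:small} and \eqref{eq:value}, a rough value determines $M$
within $\Delta/4$ with probability at least $3/4$. This separates the two cases.

\paragraph{Deciding from a rough sample.}
Given a rough sample $\hat X$, declare the formula satisfiable if and only if
$\Phi(\hat X)>M_1-\Delta$. In the unsatisfiable case this never happens, because
$\Phi\le M\le M_1-\Delta$.

Suppose that the formula is satisfiable, so that $M=M_1$. Using
\eqref{eq:upper} with $t=2\tau$, then \eqref{eq:lower} and \eqref{eq:small}, we
get
\begin{align*}
  \mu_\psi\big(\Phi\le M-\Delta/4\big)
  &\le Z_\psi^{-1}\,e^{(M-\Delta/4)/(2\tau)}\int e^{\Phi/(2\tau)}\\
  &\le2\cdot16^N\,2^{d/2}\,e^{(2\lambda b-\Delta/8)/\tau}
  \le2e^{4N-5N}\le0.01 ,
\end{align*}
where we used $d\le3N$ and $N\ge6$. Next,
$M-\Phi(x)=\min_{g\in K}[(M-\frac12|g|^2)+\frac12|x-g|^2]$, and both terms in the
bracket are nonnegative. It follows that
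\[
  M-\Phi(\hat x)\le2\big(M-\Phi(x)\big)+|\hat x-x|^2
  \qquad\text{for all }x,\hat x\in\R^d .
\]
With probability at least $0.74$ we thus have
$M-\Phi(\hat X)\le\Delta/2+\tau<\Delta$, and the answer is correct.\hfill\qed

\end{document}
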